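# A Short Proof for a Repaired Online Procurement Auction in Storage-Assisted Smart Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—A grid that is short of power can buy energy from batteries through a sequence of procurement auctions. The main theorem of Zhou, Li and Wu asserts that their online auction for this task is truthful, is individually rational, has no positive transfer, and has competitive ratio $2\epsilon\gamma/(\gamma-1)$. Here $\epsilon$ measures the spread of the scaled bids and $\gamma>1$ controls the scaling. We show that the printed auction is not truthful, and prove all of these guarantees for a repaired one. As in the original, quantities are public, truthfulness is required round by round, and no bid exceeds the energy left in its battery. We also assume that no agent is indispensable, without which the guarantees are unattainable. The proof consists of three short arguments and uses no linear program and no outside theorem. It replaces $\epsilon$ by a parameter $\kappa\le\epsilon$, which equals 1 when each agent submits one bid. We also prove the cost bound for the unmodified allocation rule whenever that rule meets the demand.

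## I. INTRODUCTION

Batteries attached to a smart grid can cover a shortage by selling back stored energy. Their costs are private and their capacity is finite. The grid therefore needs an auction that elicits true costs and buys cheaply without knowing future demand.

Zhou, Li and Wu [1] propose such an auction. An online framework raises the apparent cost of a battery as it drains, and a one-round auction buys enough energy at these scaled costs. Their main result [1, Theorem 5] claims truthfulness, individual rationality, no positive transfer, and competitive ratio $2\epsilon\gamma/(\gamma-1)$. The factor $2\epsilon$ improves to 2 when each agent has one bid. Their analysis uses exponentially many flow-cover inequalities, two primal-dual pairs of programs, dual fitting, and Myerson's characterization.

The truthfulness claim is false for the printed auction. An agent can gain by overbidding, and with two bids per agent no payment rule makes the printed allocation truthful (Sec. VI). We keep the online framework and make two changes to the one-round auction. Each agent is represented by its largest-quantity bid, and each winner is paid its true threshold. With one bid per agent, only the payments change.

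The full set of guarantees (Theorem 4) then follows from three observations, under assumptions (A1) and (A2) of Sec. III.

1. Summing the framework's update rule gives an identity that cancels the effect of scaling.
2. View the one-round algorithm as raising an offer to each agent. The offers to the eventual winners rise, in total, at most twice as fast as those to any other set of agents that covers the demand.
3. An agent's report has no effect on this process until the agent is accepted. It therefore faces a price that it cannot influence.

Sec. II discusses earlier work and Sec. III gives the model. Sec. IV analyzes the online framework. Sec. V analyzes the one-round auction and proves the main theorem. Sec. VI gives the counterexamples, and Sec. VII concludes.

## II. RELATED WORK

The model and the scaling rule are from [1], which builds on the online primal-dual method of Buchbinder and Naor [2] and the auction framework of Shi *et al.* [3]. Our Theorem 1 is a direct form of the calculation in [1, Theorem 2].

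With one bid per agent, a round is a minimum knapsack problem. The selection rule, both in [1] and here, is then the 2-approximation of Carnes and Shmoys [4], who analyze it through the knapsack-cover relaxation of Carr *et al.* [5]. The counting behind our factor 2 is theirs. We apply it directly to a competing solution, as in the local ratio technique [6]. Treating the last selected item separately, as Proposition 1 also does, is classical for greedy knapsack algorithms; see Csirik *et al.* [7].

Threshold payments go back to Myerson [8] and Archer and Tardos [9]. For a single round with one bid per agent, Briest *et al.* [10] and Chen *et al.* [11] give truthful approximation schemes. These achieve a better ratio, but need rounding, dynamic programming, and a composition theorem for monotone algorithms. Our Example 2 is a violation of weak monotonicity, a standard necessary condition for truthfulness; see Minooei and Swamy [12] for the covering setting.

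We know of no earlier simplification or correction of [1, Theorem 5]. A proof assembled from the works above would still need a dual program for the knapsack, another for the online problem, and a treatment of multiple bids. Our contribution is the repair, a one-line reduction of multiple bids to single bids, and a complete proof with neither dual program.

## III. SYSTEM MODEL AND PRELIMINARIES

### A. System Model

There are $M$ agents and $T$ rounds. Agent $m$ has capacity $C_m>0$. In round $t$ the grid needs $D_t>0$ units of energy, and each agent submits at most $K$ alternative bids. A bid $b$ has an owner $m(b)$, a public quantity $e_b>0$, and a private cost $c_b>0$. For a set $S$ and a function $f$, write $f(S)=\sum_{b\in S}f_b$.

A *cover* of round $t$ is a set $S$ of that round's bids, at most one per agent, with $e(S)\ge D_t$. A sequence of covers, one per round, is *feasible* if it takes at most $C_m$ in total from each agent $m$. Let $\mathrm{OPT}$ be the least cost of a feasible sequence formed from the submitted bids. We make two assumptions.

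- **(A1)** No bid exceeds the energy that remains in its owner's battery.
- **(A2)** In each round, for each agent, some cover does not use that agent.

Assumption (A1) is made in [1, Sec. IV-C]. Assumption (A2) makes precise the reliance of [1] on a large population of agents, and it cannot be omitted. An indispensable agent with one bid wins whatever it reports. Truthfulness then forces a constant payment, which fails to cover a large enough cost.

### B. Truthful Procurement Auctions

A winner's utility in a round is its payment minus the true cost of its winning bid. A loser is paid nothing and has utility 0. Social cost is evaluated under truthful reports.

**Definition 1.** An auction is *truthful* if, in each round, for any history and any reports of the others, an agent maximizes its utility in that round by reporting all its costs truly.

This is the per-round notion of [1, Definition 1], with simultaneous misreports on several bids allowed.

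**Definition 2.** An auction is *individually rational* if truthful agents have nonnegative utility. It has *no positive transfer* if all payments to agents are nonnegative.

## IV. THE ONLINE AUCTION FRAMEWORK

Algorithm 1 is the framework of [1], except that the one-round factor $\alpha_t>0$ may vary with the round. It takes a parameter $\gamma\in(1,\infty]$, and we read $\gamma/(\gamma-1)$ as 1 when $\gamma=\infty$. The choice in [1] is $\gamma=\max_b C_{m(b)}/e_b$; its bound is finite when this exceeds 1. Our proof works for every $\gamma>1$.

> **Algorithm 1: Online framework**
>
> Set $s_m:=0$ for all $m$. In each round $t$:
>
> 1. Give each bid the scaled cost $w_b:=c_b+e_bs_{m(b)}$.
> 2. Run a one-round auction on the scaled costs. Let $I_t$ be the set of winning bids.
> 3. For each $b\in I_t$, with $m=m(b)$, increase $s_m$ by $\dfrac{e_bs_m+c_b/\gamma}{\alpha_tC_m}$.

**Theorem 1.** Assume (A1). Suppose that each $I_t$ is a cover and that $w(I_t)\le\alpha_t\,w(O)$ for every cover $O$ of round $t$. Then $I_1,\dots,I_T$ is feasible, and

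$$\sum_t c(I_t)\le\Big(\max_t\alpha_t\Big)\frac{\gamma}{\gamma-1}\,\mathrm{OPT}.$$

*Proof:* Feasibility follows from (A1). Let $\Phi$ be the final value of $\sum_m C_ms_m$. The numerator in step 3 equals $w_b-(1-1/\gamma)c_b$, so summing all updates gives

$$\Phi=\sum_t\frac{w(I_t)}{\alpha_t}-\Big(1-\frac1\gamma\Big)\sum_t\frac{c(I_t)}{\alpha_t}.$$

An optimal sequence $O_1,\dots,O_T$ takes at most $C_m$ from agent $m$, and $s_m$ never decreases. Hence

$$\sum_t\frac{w(I_t)}{\alpha_t}\le\sum_t w(O_t)\le\mathrm{OPT}+\Phi.$$

Substituting the first line into the second gives $(1-1/\gamma)\sum_t c(I_t)/\alpha_t\le\mathrm{OPT}$, which implies the claim. □

## V. THE ONE-ROUND AUCTION

Fix a round $t$ with demand $D$. For a bid $b$, let $\hat b$ be the largest-quantity bid of the same agent, with ties broken by index. This choice does not depend on costs. Define

$$\kappa_t=\max_b\frac{w_{\hat b}}{w_b},\qquad \epsilon_t=\max_{a,b}\ \max\Big\{\frac{w_a}{w_b},\ \frac{w_a/e_a}{w_b/e_b}\Big\},$$

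where $a$ and $b$ range over the bids of the round. The second quantity is the parameter $\epsilon^{(t)}$ of [1]. Clearly $1\le\kappa_t\le\epsilon_t$, and $\kappa_t=1$ when $K=1$.

### A. An Algorithm with Rising Offers

Retain only the bid $\hat b$ of each agent that bids in this round. Identify the agent with that bid, and write $e_m,c_m,w_m$ for its quantity, cost and scaled cost.

> **Algorithm 2: One-round auction**
>
> *Selection.* Set $A:=\emptyset$, $R:=D$, and all offers $p_m:=0$. While $R>0$:
>
> 1. Raise the offers $p_m$, $m\notin A$, simultaneously at rates $\min\{e_m,R\}$, until $p_m=w_m$ for some $m\notin A$. This may take no time.
> 2. Add the lowest-indexed such $m$ to $A$, and set $R:=R-e_m$.
>
> Return $I:=A$.
>
> *Payment.* Let $\theta_m$ be the final value of $p_m$ when the selection is rerun with $w_m=\infty$. Pay each winner $\pi_m:=\theta_m-e_ms_m$.

If $O$ is a cover, then so is $\hat O=\{\hat b:b\in O\}$. By (A2), the retained bids therefore cover $D$ even after any one is deleted. So the selection and all reruns end with a cover, and every $\theta_m$ is finite.

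Step 1 lasts for time $\min_{m\notin A}(w_m-p_m)/\min\{e_m,R\}$. There are at most $M+1$ runs of at most $M$ iterations each, so a round takes $O(MK+M^3)$ arithmetic operations.

### B. Approximation Ratio

**Theorem 2.** Assume (A2). Algorithm 2 satisfies $w(I)\le2\kappa_t\,w(O)$ for every cover $O$.

*Proof:* Let $\ell$ be the last winner. Consider any moment during step 1, with current values $A$ and $R=D-e(A)>0$.

The agents in $I\setminus(A\cup\{\ell\})$ supply less than $R$, since the demand is still unmet just before $\ell$ is accepted. The offer to $\ell$ rises at rate at most $R$. So $p(I)$ rises at rate at most $2R$.

The agents in $\hat O\setminus A$ supply at least $R$. So $p(\hat O)$ rises at rate

$$\sum_{m\in\hat O\setminus A}\min\{e_m,R\}\ \ge\ \min\{e(\hat O\setminus A),R\}=R.$$

All offers start at 0, so $p(I)\le2p(\hat O)$ at the end. Moreover $p_m\le w_m$ for all $m$, with equality for winners. Hence

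$$w(I)=p(I)\le2p(\hat O)\le2w(\hat O)\le2\kappa_t\,w(O).\qquad\square$$

The next proposition is not needed for the main theorem. It recovers the cost claim for the unmodified rule of [1], which keeps all bids and adds them one at a time until the demand is met.

**Proposition 1.** If a cover $I$ contains a bid $\ell$ with $e(I\setminus\{\ell\})<D$, then $w(I)\le2\epsilon_t\,w(O)$ for every cover $O$.

*Proof:* Since $O$ is nonempty, $w_\ell\le\epsilon_t w(O)$. Some bid of $O$ has scaled cost per unit at most $w(O)/D$, so every bid has scaled cost per unit at most $\epsilon_t w(O)/D$. Thus $w(I\setminus\{\ell\})\le\epsilon_t w(O)$. Add the two bounds. □

Under (A1), Proposition 1 and Theorem 1 give the ratio $\alpha\gamma/(\gamma-1)$, with $\alpha=2\max_t\epsilon_t$, for the original allocation whenever it meets every demand. For $K=1$ the original rule is the selection in Algorithm 2, since its dual slack is our $w_m-p_m$. Theorem 2 then allows $\alpha=2$.

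### C. Truthfulness and the Main Theorem

**Theorem 3.** Assume (A2). Algorithm 2 is truthful and individually rational, and has no positive transfer.

*Proof:* Fix the history, an agent $m$, and the other reports. The price $\pi_m$ does not depend on $m$'s report. The actual run and the rerun with $w_m=\infty$ coincide until $m$ is accepted.

- If $m$ wins, its offer reaches $w_m$ in the common part of the two runs, so $w_m\le\theta_m$.
- If $m$ loses, the runs coincide throughout, so $\theta_m=p_m\le w_m$.

Subtract $e_ms_m$. A winner's declared cost is at most $\pi_m$, and a loser's is at least $\pi_m$. In particular, payments are nonnegative.

Let $c_m$ be the true cost of the retained bid. Every report gives utility either $\pi_m-c_m$ or 0. By the preceding paragraph, the true report gives the larger of the two. □

**Theorem 4 (Main theorem).** Assume (A1) and (A2), and let $\gamma\in(1,\infty]$. Algorithm 1 with Algorithm 2 and $\alpha_t=2\kappa_t$ is a deterministic online auction that uses $O(MK+M^3)$ arithmetic operations per round. It meets every demand and respects every capacity. It is truthful in the sense of Definition 1, is individually rational, and has no positive transfer. With $\kappa=\max_t\kappa_t$ and $\epsilon=\max_t\epsilon_t$, its social cost satisfies

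$$\sum_t c(I_t)\ \le\ 2\kappa\,\frac{\gamma}{\gamma-1}\,\mathrm{OPT}\ \le\ 2\epsilon\,\frac{\gamma}{\gamma-1}\,\mathrm{OPT}.$$

For $K=1$ the competitive ratio is at most $2\gamma/(\gamma-1)$.

*Proof:* The factor $\alpha_t$ is known once the bids of round $t$ have arrived. Theorem 2 supplies the hypothesis of Theorem 1, and Theorem 3 gives the incentive properties. □

As in [1], the parameters $\kappa$ and $\epsilon$ refer to the scaled costs in the run being analyzed. The choice $\gamma=\infty$ switches the scaling off and gives ratio $2\kappa$. For $K=1$, ratio 2 is thus attained however large the bids are relative to the capacities. This is possible because (A1) already enforces the capacities.

## VI. COUNTEREXAMPLES TO THE ORIGINAL AUCTION

In each iteration, Algorithm 2 of [1] selects the bid with the smallest ratio of slack to $\min\{e_b,R\}$ and discards its owner's other bids. It pays the scaled cost plus $\min\{e_b,R\}$ times the gap between the two smallest ratios. The examples below have one round, so $w=c$. With all capacities equal to 4, they satisfy (A1) and (A2).

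**Example 1 (the payments are not truthful, even for $K=1$).** Let $D=2$. Three agents offer one unit each, at costs 1, 2 and 3. When truthful, agent 1 is selected first and is paid $1+(2-1)=2$.

Suppose it declares $2.5$ instead. Agent 2 is selected first, leaving slacks $0.5$ and $1$ for agents 1 and 3. Agent 1 is selected next and is paid $2.5+(1-0.5)=3$, so the lie is profitable. The printed payment is a threshold for winning in one particular iteration, but an agent may also win in a later one. Our auction pays 3 for both reports.

**Example 2 (no payments suffice for $K=2$).** Let $D=2$. Agent 1 has bids for one unit and for two units. Two other agents each offer two units at cost 100. If agent 1 declares costs $(1,3)$, its small bid wins, with some payment $P$. If it declares $(4,7)$, its large bid wins, with some payment $Q$. Truthfulness for these two cost vectors requires

$$P-1\ge Q-3\qquad\text{and}\qquad Q-7\ge P-4.$$

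These say $Q-P\le2$ and $Q-P\ge3$, a contradiction. So the allocation itself has to change.

**Example 3 (the demand can be missed).** Let $D=4$. Each of three agents offers one unit at cost 1 or two units at cost 4. The original rule selects the three small bids and runs out of agents, although any two large bids form a cover. This is why the cost bound for the unmodified rule is conditional on meeting the demand.

## VII. CONCLUSIONS

The main theorem of [1] is false for the auction as printed. Under (A1) and (A2), all of its guarantees hold once agents are represented by their largest bids and paid their thresholds. The proof needs only one summation, one comparison of rates, and one comparison of two runs. The result is a worst-case guarantee, and discarding smaller bids may raise the cost on particular inputs. Like [1], it does not address misreported quantities or strategies that trade utility between rounds.
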